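# Threshold-free Prompt Selection via Pure-exploration Bandits: Four Objectives Are Free, Five Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A pool of prompts is often evaluated once and then used under requirements that were unknown during the evaluation. We determine the cost of this ignorance. A learner samples $K$ prompts with $m$ objectives and $d$-dimensional linear features. It then receives constraint thresholds and must return an $\epsilon$-approximately best feasible prompt with probability $1-\delta$. We prove that the minimax budget is

$$
\Theta\Big(\frac{\sigma^2 d}{\epsilon^2}\log\frac{\Gamma K}{d\,\delta}\Big),\qquad \Gamma=\begin{cases}1,& m\le 4,\\ m\log K,& m\ge 5,\end{cases}
$$

where $\sigma$ is the noise level. For unstructured prompts, being ready for any thresholds on four objectives therefore costs the same order as optimizing one objective. A fifth objective costs a factor $\log\log K$. The same algorithmic framework recovers the hypervolume of the Pareto front at the optimal rate $\sqrt{K/B}$ from $B$ evaluations, for every fixed $m$.

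## 1 Introduction

Prompts for large language models are judged on several criteria, and each evaluation is expensive. Li et al. (2026) cast the resulting selection problem as a multi-objective bandit with two targets: the best prompt under given constraints, and the Pareto set.

The two targets are related. A Pareto set is useful because the constraints may be chosen later, or may differ between users. However, existing guarantees ask for the whole front to be correct at once. In the worst case this costs a factor $\log K$, as uniform sampling does. A user only needs the answer to their own request to be correct. This suggests the following question: *how large a budget is needed to answer a request that is revealed only after the budget has been spent?*

We answer it up to universal constants. Our contributions are as follows.

- **A sharp minimax law.** Theorem 2 gives the optimal budget in all parameters and shows a transition between four and five objectives. Its lower bound turns any efficient learner into a small hitting set for a geometric hypergraph.

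- **A general framework.** Our algorithm, ConVer, assigns a score vector to every prompt. For each preference in a given family, the prompt that looks best has an accurate score with high probability (Theorem 1). The overhead depends only on how many small sets the family can cut out.

- **Optimal hypervolume recovery.** When preferences follow a known distribution, the overhead is independent of $K$ for any number of objectives. This gives the minimax rate in $K$ and $B$ for the hypervolume criterion that Li et al. use in their experiments (Theorem 4).

## 2 Related Works

**Known constraints.** Single-objective $(\epsilon,\delta)$-identification takes $\Theta(K\epsilon^{-2}\log(1/\delta))$ pulls (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). Maiti et al. (2026) study its linear version. Best feasible arms are studied by Katz-Samuels and Scott (2019), Faizal and Nair (2022), and Li et al. (2026). *These constrained algorithms use the thresholds to decide where to sample.*

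**All trade-offs at once.** Pareto set identification is studied by Auer et al. (2016) and Kone et al. (2024, 2025). The closest work to ours is the skyline problem of Cheu et al. (2018), which amounts to one noiseless constraint with all thresholds answered simultaneously. For rewards in $[0,1]$, its complexity is $\Theta(K\epsilon^{-2}\log(\min\{K,1/\epsilon\}/\delta))$. Barman et al. (2021) extend it to intervals and vector rewards. Preference-free reinforcement learning (Wu et al., 2021; Wang, 2026) also seeks simultaneous guarantees. *We require correctness for each request separately, which changes the complexity.*

**Techniques.** Testing with growing batches and summable tolerances goes back to median elimination (Even-Dar et al., 2006). Related sequential tests appear in Grossman and Moshkovitz (2016) and Assadi and Wang (2020). From the theory of $\varepsilon$-nets we borrow random sampling followed by repair (Chazelle and Friedman, 1990) and shallow-cell counting (Chan et al., 2012). We use two geometric theorems, due to Clarkson and Shor (1989) and Pach and Tardos (2013). *To our knowledge, the two-way link between these theorems and bandit sample complexity is new.*

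## 3 Threshold-free Prompt Selection

Let $\mathcal X$ be a set of $K\ge2$ prompts, or arms. Pulling $x$ returns an independent random vector with mean $\mu(x)\in\mathbb R^m$, where $m\ge 2$. Each coordinate of the noise is $\sigma$-sub-Gaussian with $\sigma$ known, and the coordinates may be dependent. The means satisfy $\mu(x)=\theta^\top\phi(x)$ for known features $\phi(x)\in\mathbb R^d$ and unknown $\theta\in\mathbb R^{d\times m}$. The *unstructured* case has $d=K$ and orthonormal features. Throughout, $\|\cdot\|$ is the maximum norm and $C,c>0$ are universal constants.

**Best feasible prompt.** Given $\tau=(\tau_2,\dots,\tau_m)$, an arm is feasible if $\mu_j(x)\ge\tau_j$ for all $j\ge2$. We only consider thresholds with a feasible arm, and write $x^\star$ for a feasible arm maximizing $\mu_1$. An arm $x$ is *$\epsilon$-good* for $\tau$ if

$$
\mu_1(x)\ge\mu_1(x^\star)-\epsilon\qquad\text{and}\qquad \mu_j(x)\ge\tau_j-\epsilon\quad\text{for all }j\ge2 .
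$$

**Fixed budget.** A *threshold-free learner* makes at most $B$ adaptive pulls, then receives $\tau$ and names an arm. It is $(\epsilon,\delta)$-correct if, for every instance and every $\tau$, this arm is $\epsilon$-good with probability at least $1-\delta$. The thresholds may depend on the true means in any way, but not on the evaluation noise. Let $B^\star$ be the least budget for which every feature map admits such a learner.

## 4 Prompt Selection via Leaderboards

Our learner outputs a *leaderboard*: an ordered list of all arms with scores $\hat\mu(x)\in\mathbb R^m$. Write $\mathrm{err}(x)=\|\hat\mu(x)-\mu(x)\|$.

A *preference* is a function $u:\mathbb R^m\to\mathbb R\cup\{-\infty\}$. Its *winner* is the first listed arm maximizing $u(\hat\mu(x))$. If the maximum is $-\infty$, there is no winner, and we set the winner's error to zero. The *ranges* of $u$ are the sets $\{z:u(z)>a\}$ with $a\ge-\infty$.

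**Definition 1.** Let $\psi\ge1$. A family $\mathcal U$ of preferences is *$\psi$-sparse* if the following holds for every collection of at most $K$ points of $\mathbb R^m$, repetitions allowed, and every $n\ge1$. The ranges of $\mathcal U$ cut out at most $\psi Kn^2$ nonempty subsets of size at most $n$.

For example, ranges of VC dimension $v$ allow $\psi=(K+1)^v$ by Sauer's lemma.

## 5 Best Feasible Prompt Identification

### 5.1 General Framework

We first describe the unstructured case. The algorithm receives either a $\psi$-sparse family $\mathcal U$, or a prior $\pi$ over arbitrary preferences, in which case $\psi=1$. For a sufficiently large universal constant $C_0$, set

$$
b=\Big\lfloor\frac{B}{10K}\Big\rfloor,\qquad n_0=C_0\,m\,(1+\log\psi)^4,\qquad n_k=n_0^{2^k},\qquad \Lambda=\log n_0,
$$

$$
w(s)=\sigma\sqrt{2s/b},\qquad \rho_k=w(2^{1-k}\Lambda),\qquad L=\min\{k\ge1:n_k\ge K\}.
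$$

The algorithm works in rounds, and round $r$ processes a pool $A_r$ of arms. It has three components.

*(i) Batches.* For $k\ge0$, let $z_k(x)$ be the mean of a separate batch of $4^kb$ pulls of $x$, drawn only when needed. For $k\ge1$, *link $k$* of $x$ is *broken* if $\|z_k(x)-z_{k-1}(x)\|>\rho_{k-1}+\rho_k$.

*(ii) Tests.* To *test* $x\in A_r$ *to depth $k$*, draw its batches $r+1,\dots,k$ in order. At the first broken link $i$, stop and send $x$ to $A_i$. If no link breaks, append $x$ to the leaderboard with score $z_r(x)$.

*(iii) Contenders.* At any time in round $r$, let $a$ be the largest value of $u$ on the scores listed in this round, or $-\infty$ if there are none. The *contenders* of $u$ are the arms $x\in A_r$ not yet tested in this round with $u(z_r(x))>a$. This set only shrinks during a round.

**Algorithm 1: Contender Verification (ConVer)**

1. Draw $z_0(x)$ for every arm. Set $A_0=\mathcal X$ and $A_1=\dots=A_L=\emptyset$.
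2. For each round $r=0,\dots,L-1$:
   - For each *deep stage* $k=L,L-1,\dots,r+2$:
     - **Sample.** Select each untested arm of $A_r$ independently with probability $n_{k-1}^{-1/4}$. Test the selected arms to depth $k$.
     - **Repair (given $\mathcal U$).** While some $u\in\mathcal U$ has more than $n_{k-1}$ contenders, test that whole set to depth $k$.
     - **Repair (given $\pi$).** Draw fresh $u_1,\dots,u_K\sim\pi$. For each in turn, if its number of contenders lies in $(n_{k-1},n_k]$, test that whole set to depth $k$.
   - In the *last stage* $k=r+1$, test every untested arm of $A_r$ to depth $r+1$.
3. List every $x\in A_L$ with score $z_L(x)$.

If a pull would exceed the budget, stop and instead list all arms with scores $z_0$.

The stages run from the most expensive test to the cheapest. Each deep stage lists few arms, yet leaves so few contenders that the next stage needs a much smaller union bound.

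**Theorem 1 (Accurate winners).** *Consider the unstructured case with $B\ge10K$. Let $u$ be any member of $\mathcal U$, or let $u\sim\pi$ be independent of the run. If $x$ is a fixed arm or the winner of $u$, then for every $t\ge0$,*

$$
\Pr[\mathrm{err}(x)>\beta(t)]\le4e^{-t},\qquad\text{where }\beta(t)=12\,w(\Lambda+t). \tag{1}
$$

Here $\Lambda=O(\log m+\log\log(e\psi))$ takes the place of the usual $\log(mK)$.

### 5.2 Theoretical Analysis with Linear Reward Functions

Recall that $\Gamma=1$ for $m\le4$ and $\Gamma=m\log K$ for $m\ge5$. Our main result is the following.

**Theorem 2 (Minimax budget).** *For all $m\ge2$, $2\le d\le K\le2^d$, $0<\epsilon\le\sigma$ and $0<\delta\le1/8$,*

$$
c\,\frac{\sigma^2d}{\epsilon^2}\log\frac{\Gamma K}{d\,\delta}\ \le\ B^\star\ \le\ C\,\frac{\sigma^2d}{\epsilon^2}\log\frac{\Gamma K}{d\,\delta}.
$$

*For $d=K$, the lower bound holds in the unstructured case.*

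The selection rule is the natural one. Let $h=12w(1)$, and let $\lfloor\cdot\rfloor_h$ round down to a multiple of $h$. Define

$$
u_\tau(z)=\begin{cases}\lfloor z_1\rfloor_h,&\text{if }\lfloor z_j\rfloor_h\ge\tau_j\text{ for all }j\ge2,\\-\infty,&\text{otherwise.}\end{cases}
$$

We answer $\tau$ with the winner of $u_{\tau-\epsilon/2}$. ConVer is run with the *slab family*. It consists of all restrictions of the $u_\tau$ to slabs $\{z:\lfloor z_j\rfloor_h=a\}$, where $1\le j\le m$ and $a\in h\mathbb Z$, with value $-\infty$ outside the slab.

In the unstructured case, sampling needs neither $\epsilon$ nor $\delta$.

**Theorem 3 (Fixed-budget error).** *In the unstructured case with $B\ge10K$, for every $\tau$ and $\epsilon>0$,*

$$
\Pr[\text{no }\epsilon\text{-good arm is returned}]\le C\,\Gamma\exp\Big(-\frac{cB\epsilon^2}{\sigma^2K}\Big).
$$

*Suppose also that $x^\star$ clears every threshold by at least $\Delta$, and that every other arm violates a threshold or is suboptimal by at least $\Delta$. Then the winner of $u_\tau$ is $x^\star$, except with probability $C\Gamma\exp(-cB\Delta^2/(\sigma^2K))$.*

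**Comparison.** For $m=2$ and a known threshold, the bound of Li et al. (2026) requires a budget of order $\sigma^2d\Delta^{-2}\log K\cdot\log(\log K/\delta)$. Ours requires $\sigma^2d\Delta^{-2}\log(K/(d\delta))$ without knowing the threshold. The general threshold-free bound previously available is $O(\sigma^2d\epsilon^{-2}\log(mK/\delta))$, obtained by estimating every arm.

With known thresholds, the unstructured minimax budget is $\Theta(\sigma^2K\epsilon^{-2}\log(m/\delta))$. This follows from Theorem 1 with a single preference and from Lemma 6. At constant $m$ and $\delta$, the price of not knowing the thresholds is therefore $\Theta(1)$ for $m\le4$ and $\Theta(\log\log K)$ for $m\ge5$.

**Proof sketch of Theorem 2.** **Step 1:** sparsity implies that deep stages list few arms, so they are affordable (Lemmas 1 and 2). **Step 2:** a winner is a contender when its stage starts, so a small union bound controls its error (Lemma 3). **Step 3:** restricting to a slab removes one dimension, and three-dimensional orthants cut out only linearly many small sets (Lemmas 4 and 5). **Step 4:** four constraints can encode the rectangles that contain a point of the plane. A cheap learner would then produce a hitting set that does not exist (Lemma 8). Lemmas 6 and 7 supply the other terms of the lower bound.

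## 6 Pareto Front Recovery

Suppose that $\mu(x)\in[0,1]^m$. The hypervolume of the Pareto front is

$$
\mathrm{HV}=\mathrm{vol}\{y\in[0,1]^m:\mu(x)\ge y\text{ for some }x\}.
$$

Returning every prompt trivially attains this value, so we use a stricter criterion. The learner must recommend one arm $\hat x(y)$ for each requirement vector $y$. Its *delivered volume* is

$$
\mathrm{DV}=\mathrm{vol}\{y\in[0,1]^m:\mu(\hat x(y))\ge y\}.
$$

This is at most the hypervolume of the set of recommended prompts.

Let $F=\{v\in[0,1]^m:\min_jv_j=0\}$ and $f_v(z)=\min_j(z_j-v_j)$. Run ConVer with $\pi$ equal to the law of $f_v$ for $v$ uniform on $F$. For $y=v+s\mathbf 1$, recommend the winner of $f_v$. Let $\widehat{\mathrm{HV}}$ be the hypervolume computed from the scores.

**Theorem 4 (Hypervolume).** *In the unstructured case with $B\ge10K$,*

$$
\mathbb E[\mathrm{HV}-\mathrm{DV}]+\mathbb E|\widehat{\mathrm{HV}}-\mathrm{HV}|\le Cm\sigma\sqrt{K\log m/B}.
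$$

*Every learner has $\mathbb E[\mathrm{HV}-\mathrm{DV}]\ge c\min\{1,m\sigma\sqrt{K/B}\}$ on some instance.*

## 7 Conclusion

We determined the budget needed to evaluate prompts before the constraints are known, and found a transition between four and five objectives. The results concern worst-case rates. Our constants are large, and we make no empirical claim. The hard instances spread the means over a range of order up to $K\epsilon$, so they fit in $[0,1]^m$ when $\epsilon\le c/K$. Thresholds chosen after inspecting the scores are outside our guarantee. Instance-dependent rates and practical constants remain open.

# Appendix

## A Analysis of the General Framework

### A.1 Settings and notations

We use three published results.

**Fact 1** (Kiefer and Wolfowitz, 1960; Allen-Zhu et al., 2021). There is a universal integer $C_1\ge8$ with the following property. For every $N\ge C_1d$, some multiset of $N$ arms spans the features and has a Gram matrix $M$ with $\phi(x)^\top M^\dagger\phi(x)\le2d/N$ for all $x$.

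**Fact 2** (Clarkson and Shor, 1989). From $N$ points in general position in $\mathbb R^3$, halfspaces cut out at most $CNn^2$ subsets of size at most $n$.

**Fact 3** (Pach and Tardos, 2013; Lemma 2.1 of the arXiv version, with base 4). For each $\ell\ge2$, there is a family $V$ of $N_\ell=(3\ell-3)4^{3\ell-5}$ open axis-parallel rectangles with the following property. Call $E\subseteq V$ an *edge* if $|E|=\ell$ and $E$ is the set of all rectangles containing some point. Then every subset of $V$ that meets all edges has at least $N_\ell/2$ members.

**The linear version of ConVer.** This version takes $\delta$ as an input and makes three changes.

- It uses $b=\lfloor B/((2C_1+2)d)\rfloor$ and multiplies $n_0$ by $(K/(d\delta))^2$.
- It obtains $z_0$ by least squares from the design of Fact 1 with $N=C_1db$.
- The last stage of round $0$ begins with a *screening*. Draw an independent copy $z'$ of $z_0$, and list, with score $z_0(x)$, each untested arm satisfying $\|z'(x)-z_0(x)\|\le\rho_0+\rho_1$. Test the remaining arms as usual.

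**Concentration.** We regard all batches as a table drawn in advance and revealed on demand. The *uncapped* run ignores the budget. Put $\xi_k(x)=\|z_k(x)-\mu(x)\|$. In both versions,

$$
\Pr[\xi_k(x)>w(s)]\le2m\,e^{-4^ks}. \tag{2}
$$

By Fact 1, each coordinate of a least-squares error has variance proxy at most $\sigma^2/(4b)$. Hence $z'$ also satisfies (2), with $k=1$.

By (2), $\Pr[\xi_k(x)>\rho_k]\le2m/n_k^2\le1/n_k$. So link $k$ is broken with probability at most $2/n_{k-1}$, and screening rejects a given arm with probability at most $2/n_0$.

When a family $\mathcal U$ is given, every $u\in\mathcal U$ has at most $n_k$ contenders at the start of stage $k$. For $k=L$ this holds because $K\le n_L$. For $k<L$ it is ensured by the preceding repair.

### A.2 The number of pulls

**Lemma 1.** *Let $W$ be the number of arms listed in deep stage $k$ of a given round $r$ of the uncapped run, and let $n=n_{k-1}$. Then*

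$$
\mathbb EW\le3Kn^{-1/4},\qquad \Pr[W>4Kn^{-1/4}]\le2\exp(-K^{1/12}/3).
$$

*Proof.* Condition on the table, on the run before this stage, and on $u_1,\dots,u_K$ if a prior is used. Only the sample remains random. Let $G$ be the set of arms of $A_r$ that are untested at the start of the stage and whose links $r+1,\dots,k$ are unbroken. An arm tested in this stage is listed exactly when it lies in $G$.

The sample size has mean at most $Kn^{-1/4}$. Since $n<K$, Chernoff's bound shows that it exceeds $2Kn^{-1/4}$ with probability at most $\exp(-K^{3/4}/3)$.

Let $T_1,T_2,\dots$ be the sets tested during the repair. They are disjoint and satisfy $n<|T_i|\le n^2$, so there are at most $K/n$ of them. Those with $|T_i\cap G|<\sqrt n$ contribute at most $K/\sqrt n$ to $W$ in total. Call the others *rich*. Each rich set contributes at most $n^2$.

Let $\mathcal T$ consist of the subsets of $G$ of size in $[\sqrt n,n^2]$ that ranges cut out from the points $z_r(x)$. Here we use the ranges of $\mathcal U$, or those of $u_1,\dots,u_K$. The conditioning fixes $\mathcal T$, and $|\mathcal T|\le\psi Kn^4$. In the prior case this holds because the ranges of each $u_i$ are nested.

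When $T_i$ is chosen, it consists of all untested arms in a range that contains no score listed in this round. No arm of $G$ in that range has been tested, since it would have been listed. Therefore, for rich $T_i$, the sets $T_i\cap G$ are disjoint members of $\mathcal T$ that the sample missed.

A member of $\mathcal T$ is missed with probability at most $\exp(-n^{1/4})$, and these events are independent for disjoint members. The choice of $n_0$ gives $e\psi n^7\le\exp(n^{1/4}/2)$. Thus the rich sets contribute at most $n^2\cdot\psi Kn^4\exp(-n^{1/4})\le K/n$ in expectation. This proves the first claim.

For the second claim, we count disjoint families as in Erdős and Tetali (1990). With $s=\lceil K/n^3\rceil$,

$$
\Pr[\text{at least }s\text{ rich sets}]\le\binom{|\mathcal T|}{s}e^{-sn^{1/4}}\le(e\psi n^7)^se^{-sn^{1/4}}\le e^{-sn^{1/4}/2}.
$$

Moreover, $sn^{1/4}\ge(sn^3)^{1/12}\ge K^{1/12}$. Fewer than $s$ rich sets contribute at most $K/n$. Adding the three contributions finishes the proof. ∎

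**Lemma 2.** *The uncapped run exceeds the budget with probability at most $2/K$ in the unstructured version, and at most $\delta/2$ in the linear version.*

*Proof.* An arm whose last batch has index $\kappa$ uses at most $\frac43 4^\kappa b$ pulls. Put

$$
Y_x=\sum_{i=1}^L4^{i+1}\,\mathbb I\{\text{link }i\text{ of }x\text{ is broken}\}.
$$

If $x$ is listed in the last stage of round $0$, then $4^\kappa\le4$. If it is listed in the last stage of a round $r\ge1$, or from $A_L$, then the link that sent it there is broken, so $4^\kappa\le Y_x$. Every other arm is listed in a deep stage $k$ and has $\kappa=k$. The total number of pulls is therefore at most

$$
\tfrac43b\Big(4K+\sum_xY_x+\sum_{\text{deep stages }(r,k)}4^kW_{r,k}\Big). \tag{3}
$$

In the unstructured version the $Y_x$ are independent, and $(\mathbb EY_x^2)^{1/2}\le\sum_i4^{i+1}\sqrt{2/n_{i-1}}\le1$. By Chebyshev's inequality, $\sum_xY_x\le2K$ except with probability $1/K$.

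There are at most $k$ stages with index $k$. By Lemma 1, the last sum in (3) is at most $\sum_{k\ge2}k4^{k+1}Kn_{k-1}^{-1/4}\le K$, except with probability $2L^2\exp(-K^{1/12}/3)$. Deep stages exist only if $K>n_1$, and then $L\le1+\log_2\log K$. So this probability is at most $1/K$ for large $C_0$. Outside the two exceptional events, (3) is at most $\frac{28}3bK\le B$.

In the linear version, the two designs use $2C_1db$ pulls. The other pulls are bounded by (3), with $4K$ replaced by four times the number of arms rejected by screening. Their expectation is at most $CbKn_0^{-1/2}\le\delta db$. By Markov's inequality, they exceed $2db$ with probability at most $\delta/2$. ∎

### A.3 Proof of Theorem 1

**Lemma 3.** *The uncapped run of either version satisfies (1), with $2e^{-t}$ in place of $4e^{-t}$.*

*Proof.* **Fixed arms.** By (2),

$$
\Pr\big[\max_k\xi_k(x)>w(\Lambda+2t)\big]\le e^{-2t}. \tag{4}
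$$

The score of $x$ is one of the $z_k(x)$, so the claim follows.

**Few contenders.** Let $\mathcal E$ be the event that $u$ has at most $n_ke^{4t}$ contenders at the start of stage $k$, for every round and every $k$. For $u\in\mathcal U$, this event always holds. We show that $\Pr[\mathcal E^c]\le e^{-t}$ for $u\sim\pi$.

Say that $u$ *slips* in a deep stage $k$ if it has at most $n_k$ contenders at the start and more than $n_{k-1}$ at the end. Let $q_i$ be the $\pi$-measure of the preferences that had at most $n_k$ contenders at the start and still have more than $n_{k-1}$ just before $u_i$ is examined. Define $q_{K+1}$ in the same way at the end of the stage.

Given the past, $u_i$ triggers a repair with probability at least $q_i$, and $q_i\ge q_{K+1}$. There are at most $K/n_{k-1}$ repairs. Hence $u$ slips with probability $\mathbb Eq_{K+1}\le1/n_{k-1}$.

Let $k_t$ be the least $k\ge1$ with $n_k\ge e^{2t}$. The probability of a slip in any stage with index $k>k_t$ is at most

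$$
\sum_{k>k_t}\frac{k}{n_{k-1}}\le e^{-t}\sum_{k\ge2}\frac{k}{\sqrt{n_{k-1}}}\le e^{-t}.
$$

Without such a slip, downward induction from $k=L$ shows that stage $k$ starts with at most $\max\{n_k,n_{k_t}\}$ contenders. Since $n_{k_t}\le\max\{n_1,e^{4t}\}$, the event $\mathcal E$ holds.

**The winner.** Call a stage $k$ *faulty* if some arm that is a contender of $u$ at its start has $\xi_k(x)>w(\Lambda+2t)$. The contenders are determined by $u$ and the past, and their batches of index $k$ have not been revealed. By (2), the probability that the stage starts with at most $n_ke^{4t}$ contenders and is faulty is at most

$$
n_ke^{4t}\cdot2m\,e^{-4^k(\Lambda+2t)}\le\frac{2m\,e^{-t}}{n_k}\le\frac{e^{-t}}{n_{k-1}}.
$$

The same bound with $k=1$ covers the screening estimate $z'$. With $k=L$, it covers the errors $\xi_L(x)$ of all $K\le n_L$ arms. These probabilities sum to at most $e^{-t}\sum_{k\ge1}(k+2)/n_{k-1}\le e^{-t}$.

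Assume that $\mathcal E$ holds and none of these faults occurs. A winner listed from $A_L$ has error at most $w(\Lambda+2t)$. Any other winner $x$ was listed in some stage $k$. It is strictly preferred to every arm listed before it, so it was a contender at the start of that stage. Its links $r+1,\dots,k$ are unbroken, where $r$ is its round, or it passed the screening. In either case,

$$
\mathrm{err}(x)\le2\sum_{i\ge0}\rho_i+w(\Lambda+2t)\le10\,w(\Lambda)+w(\Lambda+2t)\le\beta(t).\qquad∎
$$

*Proof of Theorem 1.* For $t\le\log K$, Lemmas 2 and 3 bound the failure probability by $2/K+2e^{-t}\le4e^{-t}$. For $t>\log K$, apply (4) to all arms. Except with probability $Ke^{-2t}\le e^{-t}$, every score is accurate, whether or not the run is stopped. ∎

## B Upper Bounds for Best Feasible Prompt Identification

**Lemma 4.** *The slab family is $C$-sparse for $m\le4$, and $(mK^m)$-sparse for every $m$.*

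*Proof.* Inside a slab for coordinate $j$, the value $\lfloor z_j\rfloor_h$ is constant. A nonempty range is therefore the intersection of the slab with an orthant $\{z_i\ge\gamma_i\text{ for all }i\ne j\}$. If the slab holds $N$ points, such orthants cut out at most $N^{m-1}$ nonempty subsets. For each $j$, the slabs partition the points. Summing over slabs and over $j$ proves the second claim.

Now let $m\le4$. Replace the coordinates other than $j$ by their ranks among distinct values, and pad to three coordinates if necessary. Map the rank vector $g$ to $(4^{-g_1},4^{-g_2},4^{-g_3})$, following Pach and Tardos (2013).

For an integer vector $\gamma$, the sum $\sum_i4^{\gamma_i-g_i}$ is at most $3$ if $g\ge\gamma$ and at least $4$ otherwise. So every subset cut out by an orthant is strictly cut out by a halfspace. This remains true after a small perturbation into general position. By Fact 2, the slab contributes at most $CNn^2$ subsets of size at most $n$. Summing as before proves the first claim. ∎

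**Lemma 5.** *Suppose that (1) holds for all fixed arms and all winners of the slab family. Then the winner of $u_{\tau-\epsilon/2}$ exists and is $\epsilon$-good for $\tau$, except with probability*

$$
11\,m\,n_0\exp\big(-b\epsilon^2/(4608\sigma^2)\big).
$$

*Proof.* Put $t=b\epsilon^2/(4608\sigma^2)-\Lambda$. The claimed bound is $11me^{-t}$, so we may assume that $t\ge0$. Then $h\le\beta(t)=\epsilon/4$. Let $\hat x$ denote the winner of $u_{\tau-\epsilon/2}$.

We first show that, for any fixed coordinate $j$ and level $y$,

$$
\Pr[\hat\mu_j(\hat x)\ge y\ \text{ and }\ \mu_j(\hat x)<y-\epsilon/2]\le7e^{-t}. \tag{5}
$$

Number the slabs of coordinate $j$ that meet $\{z_j\ge y\}$ as $i=0,1,\dots$ in increasing order. If the score of $\hat x$ lies in slab $i$, then $\hat x$ is also the winner of the restriction of $u_{\tau-\epsilon/2}$ to that slab. On the event in (5), its error exceeds

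$$
2\beta(t)+(i-1)h\ \ge\ \beta(t)+ih\ \ge\ \beta(t+i).
$$

By (1), this has probability at most $4e^{-t-i}$. Summing over $i$ proves (5).

Except with probability $4e^{-t}$, we have $\mathrm{err}(x^\star)\le\epsilon/4$. In that case $\lfloor\hat\mu_j(x^\star)\rfloor_h\ge\mu_j(x^\star)-\epsilon/2$ for all $j$. Hence $\hat x$ exists, $\hat\mu_1(\hat x)\ge\mu_1(x^\star)-\epsilon/2$, and $\hat\mu_j(\hat x)\ge\tau_j-\epsilon/2$ for $j\ge2$. Apply (5) at these $m$ levels. The total failure probability is at most $(4+7m)e^{-t}\le11me^{-t}$. ∎

*Proof of the upper bound in Theorem 2.* Run the linear version with the slab family. By Lemma 4, $\log(22mn_0/\delta)\le C\log(\Gamma K/(d\delta))$. Since $\epsilon\le\sigma$, the stated budget ensures that $b\ge4608\,\sigma^2\epsilon^{-2}\log(22mn_0/\delta)$. By Lemmas 3 and 5, the uncapped run fails with probability at most $\delta/2$. By Lemma 2, it exceeds the budget with probability at most $\delta/2$. ∎

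*Proof of Theorem 3.* Apply Theorem 1 and Lemma 5. We have $b\ge B/(20K)$, and Lemma 4 gives $11mn_0\le C\Gamma^6$. The inequality $\min\{1,p\}\le p^{1/6}$ then yields the first claim.

For the second claim, take $\epsilon=\Delta/2$ and the thresholds $\tau+\epsilon/2$. The only $\epsilon$-good arm for these thresholds is $x^\star$, and the answer to them is the winner of $u_\tau$. The same deduction applies to the linear version. ∎

## C Lower Bounds for Best Feasible Prompt Identification

Fix an $(\epsilon,\delta)$-correct learner with budget $B$. All instances in this section have noise $\mathcal N(0,\sigma^2I_m)$. Unused objectives have mean and threshold zero. If a construction has fewer than $K$ arms, we add duplicates, which cannot help the learner.

Let $N_x$ be the number of pulls of $x$. Rewards are again drawn in advance. Whether $N_x>n$, and the output when $N_x\le n$, depend on the rewards of $x$ only through the first $n$.

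**Lemma 6.** *We have $B\ge c\sigma^2d\epsilon^{-2}\log(m/\delta)$, even if the thresholds are known.*

*Proof.* Take $d$ orthonormal arms and $\tau=0$.

The dependence on $\delta$ follows Mannor and Tsitsiklis (2004). In the base instance, arm $1$ has $\mu_1=2\epsilon$ and all other means are zero. For $x\ne1$, the alternative instance raises $\mu_1(x)$ to $4\epsilon$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12\exp(-8\epsilon^2\mathbb EN_x/\sigma^2)$, with the expectation taken in the base instance. Solving for $\mathbb EN_x$ and summing over $x$ yields $B\ge c\sigma^2d\epsilon^{-2}\log(1/\delta)$.

It remains to treat $m$ larger than a universal constant. Under a law $Q$, each arm independently has mean $-2\epsilon$ in one uniformly random constraint coordinate and zero elsewhere. Let $Q_x$ be the same law, except that $\mu(x)=0$. Under $Q_x$, only $x$ is $\epsilon$-good.

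Set $n=\lfloor\sigma^2\log((m-1)/16)/(4\epsilon^2)\rfloor$. For the first $n$ rewards of $x$, the $\chi^2$-divergence of $Q$ from $Q_x$ is

$$
\frac{e^{4n\epsilon^2/\sigma^2}-1}{m-1}\le\frac1{16}.
$$

Their total variation distance is therefore at most $1/8$.

Let $S$ consist of the output and all arms with $N_x>n$. Then $Q(x\in S)\ge Q_x(x\in S)-1/8\ge3/4$. Since $|S|\le1+B/n$, we get $B\ge nd/4\ge c\sigma^2d\epsilon^{-2}\log m$. ∎

**Lemma 7.** *If $K\ge2d$, then $B\ge c\sigma^2d\epsilon^{-2}\log(K/d)$ for some feature map.*

*Proof.* As in Cheu et al. (2018), we let the thresholds select among independent subproblems. Put $s=\lfloor\log_2(K/d)\rfloor$, so that $1\le s\le d-1$. Put $q=\lfloor d/(s+1)\rfloor\ge d/(4s)$.

The arms are the pairs $(i,v)$ with $1\le i\le q$ and $v\in\{\pm1\}^s$. The feature of $(i,v)$ is $(1,v)$ in the $i$th block of $s+1$ coordinates and zero elsewhere. For uniformly random $\omega_1,\dots,\omega_q\in\{\pm1\}^s$, set

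$$
\mu_1(i,v)=-2\epsilon i+\frac{4\epsilon}{s}\langle\omega_i,v\rangle,\qquad \mu_2(i,v)=2\epsilon i.
$$

An $\epsilon$-good arm for $\tau_2=2\epsilon i$ has the form $(i,v)$, where $v$ differs from $\omega_i$ in at most $s/8$ places. The answers to these $q$ thresholds thus estimate $\omega$ with an expected fraction of wrong bits at most $1/8+\delta\le1/4$.

Flipping one bit of $\omega_i$ changes $\mu_1$ by $8\epsilon/s$ on block $i$ and nowhere else. Averaged over $\omega$ and over the bits, the KL divergence between the two laws of the observations is at most $\kappa=32B\epsilon^2/(qs^2\sigma^2)$. Assouad's argument, with Pinsker's and Jensen's inequalities, shows that the expected fraction of wrong bits is at least $\frac12(1-\sqrt{\kappa/2})$. Hence $\kappa\ge1/2$, and $B\ge\sigma^2ds/(256\epsilon^2)$. ∎

**Lemma 8.** *If $m\ge5$ and $d$ exceeds a universal constant, then $B\ge c\sigma^2d\epsilon^{-2}\log\log d$.*

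*Proof.* **The instances.** In Fact 3, take the largest $\ell$ with $N=N_\ell\le d$. Then $N\ge d/128$ and $\ell\ge c\log d$. Use one orthonormal arm for each rectangle in $V$.

A rectangle $(a,a')\times(e,e')$ contains the point $(p,p')$ exactly when $(-a,a',-e,e')>(-p,p,-p',p')$ in every coordinate. Replacing each of the four coordinates by its rank gives integer vectors $g(x)$. Every edge then has the form $E=\{x:g(x)\ge\gamma_E\}$ for an integer vector $\gamma_E$.

For $P\subseteq V$, define the instance $P$ by

$$
\mu_1(x)=2\epsilon\,\mathbb I\{x\in P\},\qquad (\mu_2,\dots,\mu_5)(x)=2\epsilon\,g(x).
$$

Let $\hat x_E$ be the learner's answer to the thresholds $2\epsilon\gamma_E$. If $E\cap P=\emptyset$ and $x\in E$, then $x$ is the only $\epsilon$-good answer in the instance $P\cup\{x\}$.

**From the learner to a hitting set.** Put $n=\lfloor\sigma^2\log(\ell/5)/(4\epsilon^2)\rfloor$ and

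$$
H(P)=\{x:\Pr\nolimits_P[N_x>n]\ge1/4\}.
$$

This set does not depend on $E$, because sampling precedes the thresholds. The budget gives $|H(P)|\le4B/n$. We claim that

$$
P^+=P\cup\{x\notin P:x\in H(P\cup\{x\})\}
$$

meets every edge.

Suppose that an edge $E$ misses $P^+$. Choose $x\in E$ with $\Pr_P[\hat x_E=x]\le1/\ell$. Let $p_1$ and $p_0$ be the probabilities of the event $\{\hat x_E=x,\ N_x\le n\}$ under $P\cup\{x\}$ and under $P$. Since $x\notin H(P\cup\{x\})$, we have $p_1\ge1-\delta-1/4\ge1/2$. Also $p_0\le1/\ell$.

The two instances differ only at $x$, and the event depends on only the first $n$ rewards of $x$. Data processing therefore gives

$$
\frac{2n\epsilon^2}{\sigma^2}\ \ge\ \mathrm{kl}(p_1,p_0)\ \ge\ p_1\log\frac1{p_0}-\log2\ \ge\ \frac12\log\frac\ell4.
$$

This contradicts the choice of $n$ and proves the claim.

**Averaging.** Now let $P$ contain each arm independently with probability $1/4$. The set $P\cup\{x\}$ is independent of whether $x\in P$. Hence

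$$
\Pr[x\notin P,\ x\in H(P\cup\{x\})]=3\Pr[x\in P,\ x\in H(P)].
$$

Summing over $x$ and using Fact 3,

$$
\frac N2\le\mathbb E|P^+|\le\frac N4+3\,\mathbb E|H(P)|\le\frac N4+\frac{12B}{n}.
$$

Thus $B\ge nN/48\ge c\sigma^2d\epsilon^{-2}\log\log d$. ∎

*Proof of the lower bound in Theorem 2.* The maximum of the bounds in Lemmas 6–8 is at least their average. If Lemma 7 or Lemma 8 does not apply, its logarithmic term is bounded by a constant and is absorbed by Lemma 6. Finally, $\log\log K\le\log\log d+\log(K/d)/\log2$. Together these give the term $\log(\Gamma K/(d\delta))$. When $d=K$, only Lemmas 6 and 8 are needed, and their instances are unstructured. ∎

## D Proof of Theorem 4

**Upper bound.** We integrate along parallel rays, a variant of the hypervolume scalarization of Zhang and Golovin (2020). Every $y\in[0,1]^m$ is uniquely $v+s\mathbf 1$ with $v\in F$ and $0\le s\le1-\max_jv_j$. The Jacobian is one, and $F$ has $(m-1)$-dimensional volume $m$. Moreover, $z\ge y$ exactly when $s\le f_v(z)$.

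Let $x_v$ maximize $f_v(\mu(x))$, and let $\hat x_v$ be the winner of $f_v$. The ray through $v$ contributes to $\mathrm{HV}$, $\mathrm{DV}$ and $\widehat{\mathrm{HV}}$ the respective lengths

$$
f_v(\mu(x_v)),\qquad f_v(\mu(\hat x_v)),\qquad f_v(\hat\mu(\hat x_v)),
$$

each clipped to $[0,1-\max_jv_j]$.

The function $f_v$ is $1$-Lipschitz, and $x_v$ and $\hat x_v$ maximize its true and estimated values. So the second and third lengths each differ from the first by at most $\mathrm{err}(x_v)+\mathrm{err}(\hat x_v)$. Given $v$, the arm $x_v$ is fixed. Integrating the tail bound (1) with $\Lambda=O(\log m)$ shows that both errors have expectation at most $C\sigma\sqrt{K\log m/B}$ for uniform $v$. Multiplying by the volume of $F$ gives the claim.

**Lower bound.** Put $\eta=\min\{1/m,\frac\sigma2\sqrt{K/B}\}$. Give a uniformly random arm the mean $\mathbf 1$ and all other arms the mean $(1-\eta)\mathbf 1$. In each pull, add the same $\mathcal N(0,\sigma^2)$ noise to all coordinates.

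Only the special arm serves the requirements in $Z=[0,1]^m\setminus[0,1-\eta]^m$, and $\mathrm{vol}(Z)\ge m\eta/2$. Compare with the instance that has no special arm. By Pinsker's and Jensen's inequalities, the recommendation for a uniform $y\in Z$ is the special arm with probability at most

$$
\frac1K+\frac{\eta}{2\sigma}\sqrt{\frac BK}\le\frac34.
$$

Hence $\mathbb E[\mathrm{HV}-\mathrm{DV}]\ge m\eta/8$ for some choice of the special arm. ∎
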